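# Determining Orders of Holographic Node Representations: When One Pre-training Order Fixes All Others

Claude

*Autonomous unpublished manuscript*

## Abstract

Holographic node representations store $T$ views of every node. They are pre-trained at one task order and reused at the others, but it is not known what the pre-training order says about the rest. We ask for which $k$ the outputs of a frozen expansion on $k$-node sets determine its outputs on sets of every size. The threshold is $(\log T)^{2-o(1)}$, regardless of the graph size and the embedding dimension. More precisely, if $m$ is the largest integer with $m!\le 2T$, the threshold lies between $\binom m2$ and $m\ln(2T)$. When queries may repeat nodes, we obtain the sharp value $(\frac12+o(1))(\ln T/\ln\ln T)^2$, and the outputs then determine the views themselves. Consequently, permutation invariance at a single suitable order implies invariance at all orders. At smaller orders, two HoloGNNs can be indistinguishable to every pre-training objective, while one solves a downstream task perfectly and the other is at chance.

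## 1 INTRODUCTION

A general-purpose graph model should serve tasks about nodes, links and larger node sets from one stored embedding. Ordinary equivariant node embeddings cannot do this (Srinivasan & Ribeiro, 2020; Zhang et al., 2021). Bevilacqua et al. (2025) therefore proposed *holographic node representations*. An expansion map computes $T$ views of each node and is frozen after pre-training. A small reduction map, learned again for each task, pools these views over the queried nodes. The number of queried nodes is the *order* of the task.

Their theory concerns what a well-chosen expansion can express. Pre-training, however, observes the expansion only through a reduction of one order. *Whatever that order cannot observe, no amount of pre-training data can control.* This suggests our question: which order observes everything that any other order can use?

Existing identifiability results leave an exponential gap. If the reduction knew which node carried which embedding, order $\lfloor\log_2T\rfloor+1$ would be necessary and sufficient. The holographic reduction discards this information separately in each view. Arguments for general mixtures still apply, but they only give order $2T-1$ (Appendix C). We show that the answer is neither logarithmic nor linear.

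Our contributions are:

(1) A proof that one order determines all others from a threshold of $(\log T)^{2-o(1)}$ onward, with bounds that match up to a factor $O(\log\log T)$;

(2) The sharp asymptotic threshold, including its constant, for queries that may repeat nodes;

(3) Consequences for pre-training: transfer of permutation invariance between orders, stability under errors, and an exponential separation between general reductions and the product-and-mean reduction used in practice.

**Notation.** Nodes are $[n]=\{1,\dots,n\}$, and $\{\!\{\cdot\}\!\}$ denotes a multiset. An *expansion* is an array $\mathbf V=(\mathbf V_{t,v})_{t\in[T],v\in[n]}$ with entries in $\mathbb R^d$. We call its entries *colors* and its rows *views*. A *query* is a multiset of nodes, and $S,J$ always denote sets. We write $m(T)=\max\{m: m!\le 2T\}$. By Stirling's formula, $m(T)=(1+o(1))\ln T/\ln\ln T$.

## 2 WHAT A TASK ORDER CAN OBSERVE

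We study the reduction of HoloGNN (Bevilacqua et al., 2025, Equations (9)–(11)). It pools first over nodes and then over views, using learnable multiset functions $\phi$ and $\rho$:
$$R(\mathbf V)_Q=\rho\Big(\{\!\{\,\phi(\{\!\{\mathbf V_{t,v}:v\in Q\}\!\}) : t\in[T]\,\}\!\}\Big).\tag{1}$$
HoloGNN applies (1) separately to the views of each breaking selector. It suffices to treat one such group of views (Appendix A). We assume nothing about how the views are computed.

**Definition 2.1** (Profiles and agreement). The *profile* of a query $Q$ in $\mathbf V$ is
$$\{\!\{\,\{\!\{\mathbf V_{t,v}:v\in Q\}\!\}:t\in[T]\,\}\!\}.$$
Two expansions *agree on $Q$* if they give $Q$ the same profile. They *agree at order $k$* if they agree on every set of $k$ nodes.

Every reduction is a function of the profile, and injective $\phi,\rho$ recover it. So two expansions agree at order $k$ exactly when every order-$k$ reduction gives the same outputs on both. In that case they incur the same loss for every head, every labeling and every training set of that order. They can nevertheless behave very differently downstream.

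**Proposition 2.2** (Low orders cannot predict transfer). *Let $m\ge3$ and $r=\binom m2$. There are a graph, a breaking selector returning $m!$ nodes, and two message passing networks whose parallel-breaking expansions $\mathbf V,\mathbf V'$ satisfy the following.*

*(i) They agree at every order $k$ with $\min(k,n-k)<r$.*

*(ii) There is a balanced binary task on $r$-sets, with equal labels on isomorphic sets, that some reduction solves exactly from $\mathbf V$. Every reduction of $\mathbf V'$ has accuracy $\frac12$ on it.*

For $m=3$ this gives six views of a 21-node graph. Node-level, link-level and graph-level objectives all fail to tell the two networks apart.

## 3 THE DETERMINING ORDER

We now measure how late the first disagreement between two expansions can appear.

**Definition 3.1** (Determining orders). A set $S$ is *critical* for two expansions if they disagree on $S$ but agree on all its proper subsets.

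(1) $\kappa(T)$ is the largest size of a critical set, over all $n$, all $d$ and all pairs of expansions with $T$ views.

(2) $\kappa^\circ(T)$ is the least $k$ with the following property. Any two expansions with $T$ views that agree on all queries of size at most $k$, repeated nodes allowed, are equal up to a permutation of their views.

### 3.1 INTERPRETING THE DEFINITION

Every set on which two expansions disagree contains a critical set. Hence the profile of any set $S$ is a function of the profiles of its subsets of size at most $\kappa(T)$.

Part (2) asks for more, since it identifies the stored views. Sets alone cannot do this. The three even arrangements of three colors on three nodes agree on every set with the three odd arrangements. Queries such as $\{\!\{u,u,v\}\!\}$ remove this ambiguity, and (1) accepts them without modification.

## 4 ONE ORDER DETERMINES ALL OTHERS

This section states our main results. All proofs are in Appendix B.

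### 4.1 SETS OF NODES

**Theorem 4.1** (Determining order for sets). *For every $T\ge1$, with $m=m(T)$,*
$$\binom m2\le\kappa(T)\le m\ln(2T).$$
*In particular,*
$$\Big(\tfrac12-o(1)\Big)\frac{(\ln T)^2}{(\ln\ln T)^2}\le\kappa(T)\le(1+o(1))\frac{(\ln T)^2}{\ln\ln T}.$$

The upper bound is a product of two roughly logarithmic factors. First, a disagreement survives after the colors are merged into at most $m$ classes. Otherwise a polynomial with at most $2T$ terms would have too large a Vandermonde factor. Second, with $m$ classes, each node of a critical set can be used to eliminate a $1/m$ fraction of the views, and some view must survive.

Pre-training usually involves one order rather than all orders up to $\kappa(T)$. One order is enough, provided it is not too close to $n$.

**Theorem 4.2** (Sufficiency of a single order). *If two expansions with $T$ views agree at one order $k$ with*
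$$\kappa(T)\le k\le n-\kappa(T),$$
*then they agree at every order. This implication fails if $k<\kappa(T)\le n$. With $m=m(T)$, it also fails if $n-k<\binom m2$ and $n\ge m(m-1)$.*

For example, a student expansion that reproduces a teacher's profiles at one such order can replace the teacher in every downstream task on that graph.

### 4.2 QUERIES WITH REPEATED NODES

**Theorem 4.3** (Sharp order for identifying the views). *For every $T$ we have $\kappa^\circ(T)\ge\binom{m(T)}2$, and as $T\to\infty$,*
$$\kappa^\circ(T)=\Big(\tfrac12+o(1)\Big)\Big(\frac{\ln T}{\ln\ln T}\Big)^2.$$
*Moreover, agreement on all queries of one size $k\ge\kappa^\circ(T)$ already forces equality up to a permutation of the views.*

The lower bound compares the even permutations of $m$ colors with the odd ones. The theorem says that, asymptotically, no pair of expansions hides its difference to a higher order.

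### 4.3 TRANSFER OF PERMUTATION SYMMETRY

An expansion map $E$ is allowed to depend on node IDs. Only its composition with the reduction must be invariant (Bevilacqua et al., 2025, Definition 3.1, Property (1)). Call $E$ *structural at order $k$ on $G$* if
$$R(E(\pi\circ G))_{\pi\circ S}=R(E(G))_S$$
for every relabeling $\pi$, every $k$-set $S$ and every reduction (1). It is enough to check one injective reduction.

**Corollary 4.4** (Invariance transfers between orders). *Let $E$ be any deterministic expansion map with $T$ views.*

*(i) If $E$ is structural on $G$ at one order $k$ with $\kappa(T)\le k\le n-\kappa(T)$, then it is structural on $G$ at every order.*

*(ii) For $m\ge3$ and $n\ge m(m-1)$, there are an $n$-node graph and an expansion map with $m!/2$ views that is structural exactly at the orders $k$ with $\min(k,n-k)<\binom m2$.*

Thus invariance imposed at one suitable order also holds at orders never seen in training. Invariance on nodes and links gives no such guarantee, even with three views.

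### 4.4 APPROXIMATE AGREEMENT

Say that two expansions *$\varepsilon$-agree on $S$* if their views can be matched so that, within each matched pair, the colors on $S$ can be matched at distance at most $\varepsilon$.

**Theorem 4.5** (Stability). *Consider two expansions with $T$ views.*

*(i) If they $\varepsilon$-agree on all subsets of $S$ of size at most $\kappa(T)$, then they $2T|S|\varepsilon$-agree on $S$.*

*(ii) Suppose that for each $j\le\kappa(T)$ they $\varepsilon$-agree on all but a fraction $\delta_j$ of the $j$-sets. Then they $2Tr\varepsilon$-agree on all but a fraction $\sum_{j\le\kappa(T)}\binom rj\delta_j$ of the $r$-sets.*

No separation between distinct embeddings is assumed, and the bounds do not depend on $n$ or $d$.

## 5 THE REDUCTIONS USED IN PRACTICE

The experiments of Bevilacqua et al. (2025) take $\phi$ to be an elementwise product and $\rho$ to be a mean. Another option is to give $\phi$ the ordered tuple of colors. Critical sets can be defined for either choice, with agreement meaning equal outputs. The following comparison uses classical arguments.

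**Proposition 5.1** (Other poolings). *With $T$ views, the largest critical set has size $\lfloor\log_2T\rfloor+1$ for ordered tuples. For product-and-mean pooling, its size is between $T$ and $2T-1$.*

| Pooling over nodes | Determining order |
|---|---|
| Ordered tuple | $\lfloor\log_2T\rfloor+1$ |
| General multiset function (Theorem 4.1) | $(\log T)^{2-o(1)}$ |
| Elementwise product, then mean over views | $\Theta(T)$ |

A small change moves the last row to the middle one. Apply a scalar function $g$ to each embedding before the product, and output $\frac1T\sum_t\prod_{v\in Q}g(\mathbf V_{t,v})$. By (2) below, two expansions give equal outputs for every $g$ exactly when they agree on $Q$.

Several of those experiments use eight views and orders at most three. For eight views we can determine the threshold exactly.

**Proposition 5.2** (Eight views). $\kappa(8)=4$.

## 6 CONCLUSION

We asked which task order observes everything that a holographic representation offers to the other orders. The threshold is $(\log T)^{2-o(1)}$. From there on, one order that is not too close to $n$ determines all outputs and certifies invariance everywhere. Below it, pre-training can miss the difference between perfect and useless downstream behavior.

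The threshold is asymptotically sharp for queries with repeated nodes. For sets, we have not closed the remaining factor of order $\log\log T$. Our guarantees concern agreement of representations, and Appendix A shows that equal task accuracy is not a substitute.

## A ADDITIONAL REMARKS

**Several breaking selectors.** HoloGNN concatenates the outputs of (1) over its groups of views. Two expansions therefore agree exactly when they agree in each group. Our upper bounds apply with $T$ the size of the largest group. Here we use that $\kappa$ and $\kappa^\circ$ are nondecreasing, which follows by adding the same view to both expansions.

**Accuracy alone does not transfer.** Take a graph with no nontrivial automorphism and an even number $n\ge4$ of nodes. Let one view give a distinct color to each of the pairs $\{1,2\},\{3,4\},\dots$. Let a second view give new distinct colors to $\{2,3\},\dots,\{n,1\}$.

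If two sets have the same profile, the difference of their indicator vectors sums to zero on each of these pairs. So the sets are equal, or they are the odd and the even nodes. This two-view expansion is most expressive on the graph at every order except $n/2$. Hence maximal expressivity has no transfer threshold depending only on $T$.

## B PROOFS

### B.1 A POLYNOMIAL ENCODING

Fix expansions $\mathbf V,\mathbf V'$ with $T$ views, and let $C$ be the finite set of their colors. For a word $w\in C^n$, put
$$\mu(w)=\#\{t:\mathbf V_t=w\}-\#\{t:\mathbf V'_t=w\}.$$
Let $W$ be the support of $\mu$, so $|W|\le2T$. Introduce a variable $x_c$ for each color, and define
$$P_Q(x)=\sum_{w\in W}\mu(w)\prod_{v\in Q}x_{w_v}.\tag{2}$$
A monomial records a multiset of colors. Therefore *the expansions agree on $Q$ if and only if $P_Q$ is the zero polynomial.* Note that $P_\emptyset=0$.

If $S$ is critical, then for all $z\in\mathbb R^S$,
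$$\sum_{w\in W}\mu(w)\prod_{v\in S}(x_{w_v}-z_v)=\sum_{J\subseteq S}P_J(x)\prod_{v\in S\setminus J}(-z_v)=P_S(x).\tag{3}$$

### B.2 LOWER BOUND PROOFS

Let $m\ge2$. Take disjoint blocks $B_1,\dots,B_m$ of $m-1$ nodes each, together with any number of further nodes. For a permutation $\sigma$ of $[m]$, let $w^\sigma$ give color $\sigma(i)$ to all of $B_i$ and color $0$ to the further nodes. Let $\mathbf V^+$ and $\mathbf V^-$ list the words $w^\sigma$ for even and odd $\sigma$, respectively. Write $e_i(Q)$ for the number of elements of $Q$ in $B_i$, counted with multiplicity.

**Lemma B.1** (Even and odd views). *$\mathbf V^+$ and $\mathbf V^-$ disagree on $Q$ if and only if $e_1(Q),\dots,e_m(Q)$ are pairwise distinct. Hence they agree on all queries of size less than $\binom m2$, and they disagree at order $k$ exactly when $\binom m2\le k\le n-\binom m2$.*

*Proof.* Up to a power of $x_0$,
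$$P_Q=\sum_\sigma\operatorname{sgn}(\sigma)\prod_i x_{\sigma(i)}^{e_i}=\det\big[x_c^{e_i}\big]_{i,c\in[m]}.$$
If two exponents coincide, two rows coincide. Otherwise the $m!$ monomials are distinct, so $P_Q\ne0$.

Distinct nonnegative exponents have sum at least $\binom m2$. For a set we have $e_i\le m-1$, so distinct exponents are a permutation of $0,\dots,m-1$. Such a set has exactly $\binom m2$ nodes in the blocks and any number of the $n-m(m-1)$ further nodes. $\square$

Taking $m=m(T)$ and adding common views gives $\kappa(T),\kappa^\circ(T)\ge\binom{m(T)}2$.

*Proof of Proposition 2.2.* The graph has three kinds of nodes, distinguished by their features:

- the nodes of $B_1,\dots,B_m$, all with the same feature;
- nodes $p_{i,c}$ for $i,c\in[m]$, where $p_{i,c}$ has feature $c$ and is adjacent to all of $B_i$;
- nodes $u_{\sigma,\beta}$ for even $\sigma$ and $\beta\in\{0,1\}$, where $u_{\sigma,\beta}$ has feature $\beta$ and is adjacent to $p_{i,\sigma(i)}$ for every $i$.

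The initial structural embedding is the feature matrix. The selector returns the $m!$ nodes $u_{\sigma,\beta}$. Parallel breaking marks each of them in turn and runs the network once per mark.

For a permutation $\tau$ of $[m]$, define a two-layer network. In the first layer, $p_{i,c}$ outputs $c$ if it has a marked neighbor with $\beta=0$. It outputs $\tau(c)$ if it has a marked neighbor with $\beta=1$, and $0$ otherwise. In the second layer, each block node sums the outputs of its neighbors, and all other nodes output $0$. Marking $u_{\sigma,0}$ produces $w^\sigma$, and marking $u_{\sigma,1}$ produces $w^{\tau\sigma}$.

Let $\mathbf V$ use the identity for $\tau$, and let $\mathbf V'$ use a transposition. Then $\mathbf V$ consists of two copies of $\mathbf V^+$, while $\mathbf V'$ consists of $\mathbf V^+$ and $\mathbf V^-$. Lemma B.1 gives (i).

For (ii), draw $S$ uniformly among the sets of block nodes for which $i\mapsto e_i(S)+1$ is a permutation of $[m]$. Label $S$ by the sign of this permutation. The two labels are equally likely.

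An automorphism permutes the blocks by some $\nu$, because the blocks are the classes of block nodes with equal neighborhoods. It then sends $p_{i,c}$ to $p_{\nu(i),c}$ and $u_{\sigma,\beta}$ to $u_{\sigma\nu^{-1},\beta}$. So $\nu$ is even, and isomorphic sets have equal labels.

In the view $w^\sigma$, color $c$ occurs $e_{\sigma^{-1}(c)}(S)$ times on $S$. For even $\sigma$, these multiplicities form a permutation whose sign is the label. Thus $\phi$ can read the label from any view of $\mathbf V$. In $\mathbf V'$, each assignment of the multiplicities $0,\dots,m-1$ to the colors occurs once, whatever $S$ is. The initial embedding is also constant on block nodes. Every reduction of $\mathbf V'$ is therefore constant on the task. $\square$

### B.3 PROOFS FOR SETS

**Lemma B.2** (Few values suffice). *A nonzero real polynomial $P$ with at most $N$ monomials is nonzero at a real point with exactly $s$ distinct coordinates, for some $s$ with $s!\le N$.*

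*Proof.* Among the real points where $P\ne0$, choose one with the least number $s$ of distinct coordinates. Identify the variables that are equal at this point. This gives a nonzero polynomial $\tilde P(u_1,\dots,u_s)$ with at most $N$ monomials. By minimality, $\tilde P$ vanishes whenever two of its arguments are equal. Hence
$$\tilde P=\Delta H,\qquad \Delta=\prod_{a<b}(u_a-u_b),\qquad H\ne0.\tag{4}$$

Each ordering $\sigma$ of the variables defines a lexicographic monomial order. Let $\delta_\sigma$ and $h_\sigma$ be the leading monomials of $\Delta$ and $H$ in that order. Then $\delta_\sigma h_\sigma$ is the leading monomial of $\tilde P$.

The $s!$ monomials $\delta_\sigma$ are distinct. So for $\tau\ne\sigma$, in the order given by $\sigma$ we have $\delta_\tau<\delta_\sigma$ and $h_\tau\le h_\sigma$. It follows that $\delta_\tau h_\tau\ne\delta_\sigma h_\sigma$. Thus $\tilde P$ has at least $s!$ monomials. $\square$

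*Proof of Theorem 4.1.* Only the upper bound remains. Let $S$ be critical, with $r=|S|\ge1$. The polynomial $P_S$ is nonzero and has at most $2T$ monomials. By Lemma B.2, there is a point $x$ with $P_S(x)\ne0$ whose set of coordinates $X$ has size $s\le m(T)$.

Draw $z$ uniformly from $X^S$. By (3), for every $z$ some $w\in W$ has $\prod_{v\in S}(x_{w_v}-z_v)\ne0$. For a fixed $w$, this event has probability $(1-1/s)^r$. Therefore
$$1\le 2T(1-1/s)^r\le2Te^{-r/s},\tag{5}$$
and $r\le m(T)\ln(2T)$. $\square$

We next use a theorem of Gottlieb (1966) and Kantor (1972): *if $j\le k\le n-j$, the inclusion matrix between the $j$-subsets and the $k$-subsets of $[n]$ has rank $\binom nj$ over $\mathbb R$.*

*Proof of Theorem 4.2.* For every $k$-set $S$ and every $\lambda\in\mathbb R$,
$$0=P_S(x+\lambda\mathbf 1)=\sum_{j=0}^k\lambda^{k-j}\sum_{J\subseteq S,\,|J|=j}P_J(x).$$
So each inner sum vanishes. If $j\le\kappa(T)$, then $j\le k\le n-j$, and the rank theorem gives $P_J=0$ for every $j$-set $J$. There is then no critical set, so the expansions agree on all sets.

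For the first converse, take two expansions with a critical set $S_0$ of size $\kappa(T)$. Restrict them to $S_0$, and add nodes that have one fixed color in all views of both. The resulting expansions disagree on $S$ exactly when $S\supseteq S_0$. The second converse is Lemma B.1. $\square$

### B.4 PROOF FOR REPEATED NODES

*Proof of Theorem 4.3.* The lower bound was proved in Appendix B.2. Suppose $\mu\ne0$. We must find a small query $Q$ with $P_Q\ne0$.

Put $K=\ln(2T)$ and $b=\lceil K/(\ln K)^6\rceil$. Assume $T$ is large enough that $b\ge2$.

**Step 1: isolating a word.** Start from $W_1=W$. While $|W_i|>1$, choose a node $v_i$ on which the words of $W_i$ are not all equal. Let $C_i$ be the set of their colors at $v_i$, let $c_i\in C_i$ be a least frequent one, and set
$$W_{i+1}=\{w\in W_i:w_{v_i}=c_i\}.$$
After $\ell$ steps, one word $w^*$ remains. Since $|W_{i+1}|\le|W_i|/|C_i|$, we have $\prod_i|C_i|\le2T$, and in particular $\ell\le\log_2(2T)$. Every other word $w\in W$ satisfies $w_{v_i}\in C_i\setminus\{c_i\}$ at the step that removes it.

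Call step $i$ *light* if $|C_i|\le b$, and *heavy* otherwise. The number $L$ of heavy steps satisfies
$$L\le K/\ln b=(1+o(1))K/\ln K.$$

**Step 2: placing the colors on the line.** Form a graph on $C$ by joining $c_i$ to the other colors of $C_i$, for each light step $i$. It has at most $b\ell$ edges. Take a proper coloring $h:C\to\{1,\dots,q\}$ with $q$ minimal. Any two of its classes are joined by an edge, so $q\le1+\sqrt{2b\ell}$.

List the distinct colors chosen at heavy steps as $a_1,a_2,\dots$, in order of first use. The $p$-th heavy step then chooses some $a_j$ with $j\le p$. For small $\eta>0$, set
$$x_{a_j}=h(a_j)+\eta^{2^j},\qquad x_c=h(c)\ \text{ for all other colors }c.$$
All limits below are as $\eta\to0$, with the expansions fixed.

**Step 3: a polynomial test for each step.** For a light step $i$, let
$$F_i(Y)=\prod_{\xi\in[q]\setminus\{h(c_i)\}}\frac{Y-\xi}{h(c_i)-\xi}.$$
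This has degree $q-1$. The value $F_i(x_c)$ tends to $1$ if $h(c)=h(c_i)$, and to $0$ otherwise.

For a heavy step $i$ with $c_i=a_j$, let
$$G_j(Y)=\prod_{\xi=1}^q(Y-\xi)\prod_{j'<j}(Y-x_{a_{j'}}),\qquad F_i(Y)=\frac{G_j(Y)}{G_j(x_{a_j})}.$$
This has degree $q+j-1$.

Consider the factors of $G_j(x_{a_j})$ for small $\eta$. The factor with $\xi=h(a_j)$ equals $\eta^{2^j}$. The other factors indexed by $\xi$ have absolute value at least $\frac12$. The factor indexed by $j'$ has absolute value at least $\frac12\eta^{2^{j'}}$. Hence
$$|G_j(x_{a_j})|=\Omega\big(\eta^{2^{j+1}-2}\big).$$
For $j''>j$, the product $G_j(x_{a_{j''}})$ contains the factor $\eta^{2^{j''}}$, and its other factors are bounded. It is therefore $O(\eta^{2^{j+1}})$. At every remaining color other than $a_j$, the polynomial $G_j$ is zero. Thus $F_i(x_c)$ tends to $1$ if $c=c_i$, and to $0$ otherwise.

**Step 4: combining the tests.** For both kinds of step, every $F_i(x_c)$ converges. The limit is $1$ at $c_i$ and $0$ on $C_i\setminus\{c_i\}$. By Step 1,
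$$\sum_{w\in W}\mu(w)\prod_{i=1}^{\ell}F_i(x_{w_{v_i}})\longrightarrow\mu(w^*)\ne0.$$
Expanding the $F_i$ writes the left side as a linear combination of values $P_Q(x)$ with
$$|Q|\le\sum_i\deg F_i\le q\ell+\binom L2.$$
One of these $P_Q$ must be nonzero. Finally, $q\ell=O(K^2/(\ln K)^3)$ and $\binom L2\le(\frac12+o(1))(K/\ln K)^2$. This proves the upper bound.

**One size suffices.** For $\alpha\in\mathbb R^n$, let
$$M_j(\alpha,x)=\sum_w\mu(w)\Big(\sum_v\alpha_vx_{w_v}\Big)^j.$$
Its coefficients as a polynomial in $\alpha$ are positive multiples of the $P_Q$ with $|Q|=j$. Moreover,
$$M_k(\alpha,x+\lambda\mathbf 1)=\sum_{j=0}^k\binom kj\Big(\lambda\sum_v\alpha_v\Big)^{k-j}M_j(\alpha,x).$$
So $M_k=0$ implies $M_j=0$ for all $j\le k$. $\square$

### B.5 PROOFS OF THE CONSEQUENCES

*Proof of Corollary 4.4.* Define $\mathbf V^\pi_{t,v}=E(\pi\circ G)_{t,\pi(v)}$. Then $E$ is structural at order $k$ exactly when every $\mathbf V^\pi$ agrees with $E(G)$ at order $k$. Theorem 4.2 gives (i).

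For (ii), let $G$ consist of $m$ disjoint cliques of size $m-1$, together with isolated nodes. Let $E$ number the cliques by their smallest node IDs and output $\mathbf V^+$ with these cliques as blocks. Up to the order of its views, $\mathbf V^\pi$ is $\mathbf V^+$ or $\mathbf V^-$, according to the parity of the renumbering of the cliques. Both parities occur, so Lemma B.1 gives the claim. $\square$

*Proof of Theorem 4.5.* At most $2T|S|$ colors occur on $S$. Join two of them when their distance is at most $\varepsilon$, and replace each color by a fixed representative of its connected component.

The new expansions agree exactly on all subsets of $S$ of size at most $\kappa(T)$, and hence on $S$. So the original colors on $S$ can be matched within components. Each component has diameter at most $2T|S|\varepsilon$, which proves (i). Part (ii) follows from a union bound over the small subsets of a uniformly random $r$-set. $\square$

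*Proof of Proposition 5.1.* For ordered tuples, restrict the views to a critical set and apply Step 1 of Appendix B.4. At most $\log_2(2T)$ nodes isolate a word of nonzero weight, so the expansions already disagree on those nodes. Conversely, compare the binary words of length $r$ that have even weight with those that have odd weight. Each side has $2^{r-1}$ views, and the whole set is critical.

For product-and-mean pooling, let $S$ be critical. Choose an embedding coordinate in which the outputs on $S$ differ, and let $x_c$ be that coordinate of $c$. Identity (3) holds at this $x$, with nonzero right side. If $|S|\ge2T$, assign each $w\in W$ its own node $v\in S$ and set $z_v=x_{w_v}$. Then the left side vanishes, a contradiction.

For the lower bound, take a monic polynomial $f$ of degree $T$ with distinct real roots $y_1,\dots,y_T$. For small $\eta>0$, the polynomial $f+\eta$ also has real roots $y'_1,\dots,y'_T$. Set $\mathbf V_{t,v}=y_t$ and $\mathbf V'_{t,v}=y'_t$. By Newton's identities, the outputs first differ at order $T$. $\square$

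*Proof of Proposition 5.2.* The even-weight and odd-weight binary words of length four give $P_S=(x_0-x_1)^4$ and agree on all proper subsets. So $\kappa(8)\ge4$.

Suppose $S$ is critical with $r\ge5$, and take $x$ and $s$ from the proof of Lemma B.2. Since $s!\le16$, we have $s\le3$, and (5) excludes $s\le2$.

With $s=3$, choose the $z_v$ one at a time, each equal to the most frequent value at $v$ among the terms of (3) that have not yet vanished. The number of such terms is successively at most $16,10,6,4,2,1,0$. Since one term must survive, $r=5$.

The polynomial $\tilde P(u_1,u_2,u_3)$ in (4) is a sum of eight differences of monomials of degree five. By (3), it is unchanged when the same constant is added to all variables. With $\omega=e^{2\pi i/3}$, we therefore have
$$|\tilde P(1,\omega,\omega^2)|\le8\sqrt3,\qquad \tilde P(1,\omega,\omega^2)=(\omega-1)^5\,\tilde P(0,1,1+\omega).$$
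Nonzero elements of $\mathbb Z[\omega]$ have modulus at least $1$, and $|\omega-1|^5=9\sqrt3$. So $\tilde P(1,\omega,\omega^2)=0$.

Thus $H=\tilde P/\Delta$ is an integer quadratic form in the differences of the variables that vanishes at $(1,\omega,\omega^2)$ and at its conjugate. It must be a nonzero integer multiple of $H_0=\sum_a u_a^2-\sum_{a<b}u_au_b$. But
$$\Delta H_0=\sum_\sigma\operatorname{sgn}(\sigma)\big(u_{\sigma(1)}^4u_{\sigma(2)}-2u_{\sigma(1)}^3u_{\sigma(2)}^2\big).$$
The absolute values of these coefficients sum to $18$, while those of $\tilde P$ sum to at most $16$. This is a contradiction. $\square$

## C RELATED WORK

**Multi-node representations.** Srinivasan & Ribeiro (2020), Zhang et al. (2021), Wang et al. (2025) and Bevilacqua et al. (2025) study which constructions separate non-isomorphic node sets of a given order. We study what the outputs at one order imply about another, for an arbitrary fixed expansion. We know of no earlier threshold for this question.

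**Identifiability of mixtures.** Groups of $2T-1$ observations identify a mixture of $T$ arbitrary components, and this is tight (Vandermeulen & Scott, 2019; see Teicher, 1963, for binomial mixtures). Proposition 5.1 contains the analogue for product pooling. Smaller groups suffice under independence or genericity assumptions on the components (Allman et al., 2009; Vandermeulen & Saitenmacher, 2022). Chen & Moitra (2019) identify mixtures of subcubes, whose parameters take three values, from multilinear moments of logarithmic degree. Our views satisfy no such assumptions. The gain over $2T-1$ comes from the reduction's freedom to choose the values $x_c$.

**Ordered and unordered projections.** The logarithmic bound for ordered tuples is classical in the theory of null designs (Frankl & Pach, 1983). It also underlies population recovery (Wigderson & Yehudayoff, 2016; Ban et al., 2019), and Step 1 of Appendix B.4 is the standard isolation argument from that area. Acharya et al. (2015) encode unordered substrings by polynomials in order to reconstruct a single string.

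**Algebraic tools.** The monomial count in Lemma B.2 is an instance of Ostrowski's (1975) description of the Newton polytope of a product. The elimination argument in (5) is the one behind the classical bound on the Davenport constant, as presented by Alford et al. (1994). What we add to these tools is the reduction to $m(T)$ colors, the multiscale tests of Appendix B.4, and the matching use of even and odd views.
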